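# A SHORT PROOF OF THE VARIANCE FORMULA FOR DIFFERENCE-BASED KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Zhao, Zhang and Li (2014). For i.i.d. covariates independent of stationary errors, under second-moment and standard smoothing conditions, the theorem gives the asymptotic variance of the stochastic term of a kernel estimator computed from differenced responses. After the kernel weights are centred, this term splits into a sum of uncorrelated variables and a remainder in which the errors telescope. No autocovariances have to be summed, and the summability assumption of the original theorem is not needed.

**Keywords:** Differencing; kernel regression; long-range dependence; martingale decomposition; time series.

**JEL.** C14; C22.

## 1. INTRODUCTION

Long memory in the errors can slow down non-parametric regression. For random designs, the behaviour of the Nadaraya–Watson estimator depends on the balance between the bandwidth and the strength of dependence; see Csörgő and Mielniczuk (1999) and Mielniczuk and Wu (2004). This loss can often be avoided if the regression function is wanted only up to an additive constant. For results of this kind, see Efromovich (1999), Yang (2001), Kulik and Raimondo (2009), and Kulik and Lorek (2011).

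Zhao, Zhang and Li (2014), hereafter ZZL, considered the model

$$Y_i=\mu(X_i)+g(i/n)+\varepsilon_i,\qquad i=0,1,\ldots,n. \tag{1}$$

Here $\{X_i\}$ are i.i.d. covariates, $g$ is a Lipschitz trend, and $\{\varepsilon_i\}$ are centred stationary errors, independent of the covariates, with autocovariances $\gamma_k$. The index $0$ is included so that the first difference is defined. ZZL proposed smoothing $Y_i-Y_{i-1}$. Their main result, Theorem 2, gives the asymptotic variance of the stochastic term of this estimator and shows that it has the same order as for independent data. It assumes

$$\sum_{k=0}^\infty|\gamma_k-\gamma_{k+1}|<\infty, \tag{2}$$

which makes the differenced errors short-range dependent. ZZL prove the formula for the undifferenced estimator by summing pairwise covariances, and indicate that Theorem 2 follows in the same way. We know of no other proof of it.

In this article, we prove that theorem from a single decomposition and the triangle inequality, without assuming (2). Each kernel weight is written as its mean plus a centred part. The centred parts produce uncorrelated summands, however dependent the errors are. The mean multiplies an unweighted sum, in which the differenced errors telescope. Remark 2 compares this argument with the covariance calculation.

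Splitting a kernel sum into a martingale and a remainder is an established technique, developed for dependent data by Wu and Mielniczuk (2002) and Mielniczuk and Wu (2004). The version closest to ours is in Section 5 of Kulik and Lorek (2011). They take causal errors and condition on the past of both the covariates and the errors. For i.i.d. covariates, this leaves a sum of one-step predictions of the errors, which is controlled by further assumptions. In effect, we condition on the past covariates and the *whole* error sequence, so that the remainder is explicit. Our contribution is this application of the technique and the resulting removal of (2). The estimator and the variance formulae are due to ZZL.

We use the following notation. The point $x$ is fixed, $f_X$ is the covariate density, $K$ is a kernel, and $b_n$ is a bandwidth. Put

$$K_i=K\Big(\frac{x-X_i}{b_n}\Big),\qquad m_n=E(K_1),\qquad v_n=\operatorname{var}(K_1),\qquad \kappa=\int_{\mathbb R}K^2(u)\,du .$$

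We write $a_n\asymp c_n$ if $a_n=[1+o(1)]c_n$, which allows both sides to be zero, and $\operatorname{sd}(U)=\sqrt{\operatorname{var}(U)}$. Conditions C1–C5 are listed in the Appendix. They are implied by conditions A1–A5 of ZZL in model (1).

## 2. KERNEL SMOOTHING OF THE OBSERVED RESPONSES

We first recall the benchmark for the main theorem. The stochastic term of the Nadaraya–Watson estimator $\hat\mu(x)=\sum_{i=1}^nY_iK_i/\sum_{i=1}^nK_i$, as defined by ZZL, is

$$S_n=\frac1{nb_nf_X(x)}\sum_{i=1}^n\big\{\varepsilon_iK_i+g(i/n)(K_i-m_n)\big\}.$$

**Theorem 1** (ZZL, Theorem 1)**.** Under conditions C1–C5,

$$\operatorname{var}(S_n)\asymp\Sigma_1+\Sigma_2,\qquad \Sigma_1=\frac{\gamma_0+\int_0^1g^2(t)\,dt}{nb_nf_X(x)}\,\kappa,\qquad \Sigma_2=\frac2{n^2}\sum_{k=1}^n(n-k)\gamma_k .$$

The Appendix derives this result by the same centring as the main theorem. The centred weights give $\Sigma_1$, while $\Sigma_2$ comes from the unweighted sum $\sum_{i=1}^n\varepsilon_i$. Thus long memory enters only through this sum, and differencing replaces it by $\varepsilon_n-\varepsilon_0$.

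## 3. KERNEL SMOOTHING OF THE DIFFERENCING SEQUENCE

The estimator of ZZL is

$$\tilde\mu(x)=\frac{\sum_{i=1}^n(Y_i-Y_{i-1})K_i}{\sum_{i=1}^nK_i}.$$

Define

$$Z_i=\varepsilon_i-\varepsilon_{i-1}-\mu(X_{i-1}).$$

By (1), $Y_i-Y_{i-1}=\mu(X_i)+Z_i+O(1/n)$. The $Z_i$ therefore act as regression errors with mean $-E[\mu(X_0)]$, and the target of $\tilde\mu(x)$ is $\mu(x)-E[\mu(X_0)]$. The stochastic term, given in equation (18) of ZZL, is

$$\tilde S_n=\frac1{nb_nf_X(x)}\sum_{i=1}^n\big\{Z_iK_i-E(Z_iK_i)\big\}. \tag{3}$$

**Theorem 2.** Under conditions C1–C4, if $E[\mu^2(X_0)]<\infty$, then

$$\operatorname{var}(\tilde S_n)\asymp\frac{2(\gamma_0-\gamma_1)+E[\mu^2(X_0)]}{nb_nf_X(x)}\int_{\mathbb R}K^2(u)\,du. \tag{4}$$

This is Theorem 2 of ZZL with assumption (2) removed. As in their statement, the conclusion concerns $\tilde S_n$ rather than the moments of the ratio $\tilde\mu(x)$. The following example shows that removing (2) enlarges the class of admissible errors.

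**Example 1** (Alternating long memory)**.** Let $\{\zeta_i\}$ be a centred stationary Gaussian sequence with non-negative, non-summable autocovariances $r_k$, such as fractional Gaussian noise with index above $1/2$. Then $\varepsilon_i=(-1)^i\zeta_i$ is stationary with $\gamma_k=(-1)^kr_k$. Since $|\gamma_k-\gamma_{k+1}|=r_k+r_{k+1}$, condition (2) fails. The differenced errors are themselves long-range dependent, because their lag-$k$ covariance has modulus $r_{k-1}+2r_k+r_{k+1}$ for $k\ge1$. Theorem 2 still applies.

**Remark 1.** ZZL also discuss near unit-root errors, whose law changes with $n$. Write $\tau^2=2(\gamma_0-\gamma_1)+E[\mu^2(X_0)]$. The bound (A.3) below shows that (4) remains valid for such triangular arrays if $\tau>0$ and $b_n(\gamma_0-\gamma_n)=o(n\tau^2)$. In their near unit-root model, $\gamma_k=\lambda_n^k$ with $\lambda_n\in(0,1)$, so

$$2(\gamma_0-\gamma_n)=2(1-\lambda_n^n)\le2n(1-\lambda_n)\le n\tau^2 .$$

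Hence (4) holds however fast $\lambda_n$ approaches one.

**Remark 2.** To see what the proof saves, let $U_i=Z_iK_i$ and $\tilde\gamma_k=2\gamma_k-\gamma_{k-1}-\gamma_{k+1}$. Carrying out the covariance calculation indicated by ZZL requires three cases:

$$\begin{aligned}
\operatorname{var}(U_i)&=\tau^2E(K_1^2)-m_n^2\{E[\mu(X_0)]\}^2,\\
\operatorname{cov}(U_i,U_{i+1})&=m_n^2\tilde\gamma_1+m_nE[\mu(X_0)]\operatorname{cov}\{\mu(X_1),K_1\},\\
\operatorname{cov}(U_i,U_{i+k})&=m_n^2\tilde\gamma_k,\qquad k\ge2.
\end{aligned}$$

The extra term at lag one appears because $X_i$ occurs in both $K_i$ and $Z_{i+1}$, and it has no counterpart in Theorem 1. One must bound this term separately and then control the sum over all lags, which is where (2) is used. In the proof below, one independence statement makes all cross terms of the leading sum vanish, including those at lag one. The covariances $\tilde\gamma_k$ never appear.

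## REFERENCES

Csörgő, S, Mielniczuk, J. (1999) Random-design regression under long-range dependent errors. *Bernoulli* **5**: 209–224.

Efromovich, S. (1999) How to overcome the curse of long-memory errors. *IEEE Transactions on Information Theory* **45**: 1735–1741.

Kulik, R, Lorek, P. (2011) Some results on random design regression with long memory errors and predictors. *Journal of Statistical Planning and Inference* **141**: 508–523. arXiv:1102.4372.

Kulik, R, Raimondo, M. (2009) Wavelet regression in random design with heteroscedastic dependent errors. *Annals of Statistics* **37**: 3396–3430.

Mielniczuk, J, Wu, WB. (2004) On random-design model with dependent errors. *Statistica Sinica* **14**: 1105–1126.

Wu, WB, Mielniczuk, J. (2002) Kernel density estimation for linear processes. *Annals of Statistics* **30**: 1441–1459.

Yang, Y. (2001) Nonparametric regression with dependent errors. *Bernoulli* **7**: 633–655.

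Zhao, Z, Zhang, Y and Li, R. (2014) Non-parametric estimation under strong dependence. *Journal of Time Series Analysis* **35**: 4–15.

## APPENDIX: ASSUMPTIONS AND PROOFS

The conditions are as follows. Except in Remark 1, the sequence $\{\gamma_k\}$ does not depend on $n$.

- **C1** The covariates $X_0,\ldots,X_n$ are i.i.d. and independent of $(\varepsilon_0,\ldots,\varepsilon_n)$. The errors are square integrable, with $E(\varepsilon_i)=0$ and $E(\varepsilon_i\varepsilon_j)=\gamma_{|i-j|}$.
- **C2** The density $f_X$ is continuous and positive at $x$.
- **C3** The kernel $K$ is bounded and measurable, with bounded support and $\int_{\mathbb R}K(u)\,du=1$.
- **C4** $0<b_n\to0$.
- **C5** The trend $g$ is Lipschitz on $[0,1]$.

By C2–C4 and dominated convergence, for $r=1,2$,

$$\frac{E(K_1^r)}{b_n}=\int_{\mathbb R}K^r(u)f_X(x-b_nu)\,du\to f_X(x)\int_{\mathbb R}K^r(u)\,du.$$

Therefore

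$$m_n\asymp b_nf_X(x),\qquad v_n\asymp b_nf_X(x)\kappa,\qquad m_n^2/v_n=O(b_n). \tag{A.1}$$

### Proof of Theorem 2

By C1, $E(Z_i^2)=2(\gamma_0-\gamma_1)+E[\mu^2(X_0)]=\tau^2$. If $\tau=0$, both sides of (4) vanish, so assume $\tau>0$. Centring the weights gives

$$\sum_{i=1}^nZ_iK_i=\underbrace{\sum_{i=1}^nZ_i(K_i-m_n)}_{M_n}+\underbrace{m_n\Big\{\varepsilon_n-\varepsilon_0-\sum_{i=1}^n\mu(X_{i-1})\Big\}}_{R_n}. \tag{A.2}$$

The factor $K_j-m_n$ has mean zero and is independent of $(Z_1,\ldots,Z_j,K_1,\ldots,K_{j-1})$, since this vector involves only the errors and $X_0,\ldots,X_{j-1}$. Hence the summands of $M_n$ are centred and uncorrelated, each with variance $\tau^2v_n$, and

$$\operatorname{var}(M_n)=n\tau^2v_n.$$

In $R_n$, the terms $\varepsilon_n-\varepsilon_0,\ \mu(X_0),\ldots,\mu(X_{n-1})$ are independent. The first has variance $2(\gamma_0-\gamma_n)\le4\gamma_0$, and each of the others has variance at most $\tau^2$. By (A.1),

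$$\frac{\operatorname{var}(R_n)}{\operatorname{var}(M_n)}\le\frac{m_n^2}{v_n}\Big\{\frac{2(\gamma_0-\gamma_n)}{n\tau^2}+1\Big\}\to0. \tag{A.3}$$

The triangle inequality $|\operatorname{sd}(M_n+R_n)-\operatorname{sd}(M_n)|\le\operatorname{sd}(R_n)$ now yields

$$\operatorname{var}(\tilde S_n)=\frac{\operatorname{var}(M_n+R_n)}{[nb_nf_X(x)]^2}\asymp\frac{n\tau^2v_n}{[nb_nf_X(x)]^2}\asymp\frac{\tau^2\kappa}{nb_nf_X(x)}. \qquad\square$$

### Proof of Theorem 1

The same centring gives

$$nb_nf_X(x)S_n=\sum_{i=1}^n[\varepsilon_i+g(i/n)](K_i-m_n)+m_n\sum_{i=1}^n\varepsilon_i .$$

Each $K_i-m_n$ is centred and independent of the errors and the other weights. So the $n$ summands of the first sum are uncorrelated with one another and with the second sum, and

$$[nb_nf_X(x)]^2\operatorname{var}(S_n)=v_n\sum_{i=1}^n[\gamma_0+g^2(i/n)]+m_n^2\operatorname{var}\Big(\sum_{i=1}^n\varepsilon_i\Big).$$

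By C5, $n^{-1}\sum_{i=1}^ng^2(i/n)\asymp\int_0^1g^2(t)\,dt$. Also, $n^{-2}\operatorname{var}(\sum_{i=1}^n\varepsilon_i)=\Sigma_2+\gamma_0/n$. Both terms on the right of the last display are non-negative, so (A.1) gives

$$\operatorname{var}(S_n)\asymp\Sigma_1+(\Sigma_2+\gamma_0/n).$$

Finally, $\gamma_0/n=O(b_n)\Sigma_1$ is negligible relative to this sum, because $\Sigma_2+\gamma_0/n\ge0$. $\square$
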